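# Lower Bounds on Characterizing the Sampling Patterns That Complete Tensor Trains of Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how simple an exact criterion for finite completability under the tensor-train (TT) rank can be. Ashraphijuo and Wang proposed a criterion that counts sampled entries and the slices they meet. We prove three limitations, each of which holds already for three-way tensors of TT rank $(2,2)$. First, no choice of inequality makes their criterion correct. Second, there are two $n\times n\times n$ patterns with $O(n)$ entries, one with a unique completion and one with infinitely many, that first-order logic with counting cannot distinguish using $cn$ variables. This order is optimal, whereas three variables suffice in rank $(1,1)$. Third, deciding finite completability is polynomial-time equivalent to testing a symbolic matrix for nonsingularity. Hence efficiently checkable certificates of non-completability would imply circuit lower bounds. The results extend to every fixed order $d\ge3$ and every rank vector in which two consecutive ranks have product at least three. The third also holds for $2\times\dots\times2$ tensors with all ranks equal to two.

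## I. Introduction

Whether a generic low-rank tensor has finitely many completions depends only on the positions of its samples. It can be tested by evaluating a Jacobian at a random point [2]–[4], but that test does not explain why a pattern fails. One would prefer a combinatorial criterion. Following the matrix analysis in [5], Ashraphijuo and Wang [1] posed this problem for the TT rank. They proposed a counting criterion designed to use the rank constraints on all unfoldings together.

For matrices of rank two, Bernstein [6] characterized the independent patterns by graph orientations. The natural counts are known to be insufficient there [7], and Brakensiek et al. [8] discuss the related algorithmic questions. For tensors, the closest results we know are sufficient conditions: packing conditions [4], bounds for random patterns under the CP rank [9], and conditions for fiberwise TT sampling [10]. Raz and Wigderson [11] studied rigidity as a special case of polynomial identity testing, and a deterministic polynomial-time test for three-dimensional rigidity was recently announced [12].

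We show that imposing two rank-two constraints at once already produces the general symbolic determinant problem. We address three problems.

**Problem (i):** Is there an inequality that makes the criterion of [1] necessary and sufficient?

There is none (Theorem 2 and Corollary 1). We construct a pattern that is not finitely completable, although the counts of each of its subsets occur in a minimal finitely completable pattern.

**Problem (ii):** Can more elaborate counting, including iterated counting, flows and linear programs, decide completability?

We formalize such criteria in counting logic and prove that a linear number of variables is necessary (Theorem 3). This bound is unconditional and optimal up to a constant factor.

**Problem (iii):** How hard is it to find an efficiently checkable characterization of any form?

It is as hard as finding one for nonsingularity of symbolic matrices (Theorem 4). The answers to (ii) and (iii) hold even if every pattern is promised to have either one completion or infinitely many.

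All three results come from an encoding of linear systems by sampling patterns. Encoding arithmetic by mechanisms, including the pantograph, is classical in the theory of linkages [13]. There the lengths of the bars can be chosen. Here every sampled value is generic, and the difficulty is to make the same coefficient occur in many equations. Our main tool is a pattern of bounded size that fixes a determinant and imposes no other local constraint. We combine the encoding with Tutte's idea of reflecting a rotor [14] for (i), and with the parity construction of Cai, Fürer and Immerman [15] for (ii).

Section II gives the background and Section III constructs the encoding. Section IV treats Problems (i) and (ii), Section V treats Problem (iii), and Section VI concludes.

## II. Background

### A. Preliminaries and Notations

A real tensor of TT rank $(r_1,\dots,r_{d-1})$ can be written as
$$\mathcal U(x_1,\dots,x_d)=A_1(x_1)\cdots A_d(x_d),\qquad A_i(x)\in\mathbb R^{r_{i-1}\times r_i},$$
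where $r_0=r_d=1$ and $x_i\in[n_i]$. The $A_i$ are the *cores*. A *pattern* $\Omega$ is a set of positions. A *completion* of $\mathcal U$ is a tensor of the same TT rank that agrees with $\mathcal U$ on $\Omega$. A *slice* is a pair consisting of a mode and an index in that mode. For $S\subseteq\Omega$, let $m_i(S)$ be the number of mode-$i$ slices that $S$ meets.

*Generic* means outside a proper algebraic subset of the parameter space. A pattern is *finitely* (*uniquely*) *completable* if a generic $\mathcal U$ has finitely many completions (one completion). We use two standard facts.

- **Fact 1** [16]. The tensors of a given feasible TT rank form a manifold of dimension
$$D=\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{i=1}^{d-1}r_i^2.$$
Their cores are unique up to the changes $A_i(x)\mapsto G_{i-1}^{-1}A_i(x)G_i$, with $G_i$ invertible and $G_0=G_d=1$.

- **Fact 2** (the Jacobian criterion; see [3], [4]). The gradients of the entries at generic cores define a matroid of rank $D$ on the positions. It is invariant under relabeling the indices of any mode. If $\Omega$ spans this matroid, it is finitely completable. Otherwise a generic $\mathcal U$ has infinitely many completions.

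Unless stated otherwise, the order and the ranks are fixed, constants may depend on them, and the following holds.

**Assumption A:** $d\ge3$, and $r_{h-1}r_h\ge3$ for some $h\in\{2,\dots,d-1\}$.

We write $r=r_{h-1}$ and $s=r_h$. Thus either $r=s=2$ or $\max\{r,s\}\ge3$.

### B. Problem Statement and A Motivating Example

The criterion of [1, Theorem 1] can be stated as follows. Suppose that every mode-$d$ slice contains at least $r_{d-1}$ samples, and choose any $r_{d-1}$ of them as *reference entries*. A set of $t\ge1$ other samples, together with the reference entries of their mode-$d$ slices, forms a *test set* $S$. Thus $t=|S|-r_{d-1}m_d(S)$. The criterion asks for $D-r_{d-1}n_d$ non-reference samples all of whose test sets satisfy
$$\sum_{i=1}^{d-1}\big(r_{i-1}r_i\,m_i(S)-r_i^2\big)^+\ge t. \tag{1}$$

Consider a $2\times2\times2$ tensor $\mathcal U(i,j,k)=a_ib_jc_k$ of rank $(1,1)$, sampled at
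$$(1,1,1),\quad(2,2,1),\quad(1,1,2),\quad(2,2,2).$$
There are two non-reference samples, as required. Every test set has $m_1=m_2=2$, so (1) holds. However, replacing $(a_2,b_2)$ by $(\lambda a_2,b_2/\lambda)$ preserves the samples and changes $\mathcal U(2,1,1)$. The criterion is therefore not sufficient as stated.

In rank one there is an easy replacement. After scaling rows and columns, the Jacobian is the incidence matrix between slices and samples [9, Lemma 2.5], so one computes its rank. We ask whether anything comparable is possible in rank two.

## III. Sampling Patterns That Encode Linear Systems

Section III-A reduces the construction to three cores. Section III-B shows how to fix a determinant. Sections III-C and III-D use determinants to impose linear equations.

### A. Reduction to Three Cores

**Definition 1.** A *local system* consists of *left factors* $a\in\mathbb R^{1\times r}$, *middle factors* $B\in\mathbb R^{r\times s}$, *right factors* $c\in\mathbb R^{s\times1}$, and a list of *observed* products $aBc$. Some factors are declared *fixed*. All factors have generic true values. A *solution* assigns values $\hat a,\hat B,\hat c$ that preserve the fixed factors and the observed products.

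**Lemma 1.** For every local system there is a pattern for which the completions of a generic tensor are in bijection with the solutions of the system.

*Proof.* Give each mode $R=\max_i r_i$ *anchor* indices, and sample the whole block $[R]^d$. Generically, the products $A_1(x_1)\cdots A_i(x_i)$ over anchor indices span $\mathbb R^{1\times r_i}$, and the analogous statement holds for suffixes. Hence the block has TT rank $(r_1,\dots,r_{d-1})$.

By Fact 1 applied to the block, every completion has cores that take their true values at the anchor indices. With this normalization, $\hat A_i(x)$ is determined by the entries with index $x$ in mode $i$ and anchors elsewhere. Conversely, any such cores give a tensor of the prescribed rank, since it contains the block. So completions correspond bijectively to normalized cores that fit the samples.

For $1\le q\le r_{h-2}$ put $p_q=A_1(1)\cdots A_{h-3}(1)A_{h-2}(q)$, with $p_1=1$ if $h=2$. These rows form a basis. Represent a left factor by a new index $x$ in mode $h-1$, with $a=p_1A_{h-1}(x)$. For $q\ge2$, fix $p_qA_{h-1}(x)$ by sampling it against all anchor suffixes. Represent right factors symmetrically in mode $h+1$. Represent a middle factor by a new index $x$ in mode $h$, with $B=A_h(x)$.

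A product $aBc$ is now the entry with these three indices and index $1$ elsewhere. To fix a factor, sample all entries with its index and anchors elsewhere. The map from cores to factors is polynomial and surjective, so generic cores give generic factors. ∎

Adding fixed indices makes all mode sizes equal to any sufficiently large $n$. We call this *padding*.

### B. Fixing a Determinant

A *left frame* is an $r\times r$ matrix whose rows are distinct left factors. A *right frame* is an $s\times s$ matrix whose columns are distinct right factors. Their true values are invertible. Observing $XBZ$, for frames $X$ and $Z$, means observing its $rs$ entries.

We always include one fixed left frame and one fixed right frame. A change of bases turns both into identity matrices and leaves the other factors generic. Any single entry of a middle factor can then be fixed by observing it.

A *probe* is the first column $y$ of a middle factor whose other columns are fixed. The product $ay$ can be observed for every left factor $a$. Likewise, the first row of a fixed middle factor is a fixed generic row that can be observed against every right factor.

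Let $r\ge2$ and $\nu=r+s-1$. A *link* from a left frame $X_0$ to a left frame $X_\nu$ uses the following new objects:

- left frames $X_1,\dots,X_{\nu-1}$ and right frames $Z_1,\dots,Z_{\nu-1}$;
- middle factors $B_1,\dots,B_\nu$;
- $r-1$ probes, forming a matrix $Y$, and $s-1$ fixed generic rows, forming a matrix $P$.

With $Z_0=Z_\nu=I$, we observe all $X_jY$, all $PZ_j$, and
$$X_{j-1}B_jZ_j,\qquad X_jB_jZ_{j-1}\qquad(1\le j\le\nu).$$
Let $\ell$ be a nonzero row with $\ell Y=0$, and put
$$\mathbb T(\ell)=\{I+u\ell:\ \ell u=0\}.$$
This is a subgroup of $\mathrm{SL}_r$.

**Lemma 2.** Suppose that $\hat X_0=X_0G$ with $G$ invertible, and write $\hat X_\nu=X_\nu TG$.

(a) If the equations of the link have a solution, then $T\in\mathbb T(\ell)$.

(b) If $G=T=I$, the true values are the only solution.

(c) A solution exists for every $T\in\mathbb T(\ell)$ sufficiently close to $I$.

*Proof.* Replacing $\hat X_j,\hat Y,\hat B_j$ by $\hat X_jG^{-1},G\hat Y,G\hat B_j$ preserves the equations. So assume $G=I$, which forces $\hat Y=Y$. Write $\hat X_j=X_jG_j$ and $\hat Z_j=K_jZ_j$. The equations become
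$$G_jY=Y,\qquad PK_j=P,\qquad G_{j-1}\hat B_jK_j=B_j=G_j\hat B_jK_{j-1}, \tag{2}$$
where $G_0=I$, $G_\nu=T$ and $K_0=K_\nu=I$.

Choose bases in which the columns of $Y$, and the rows of $P$, are all the unit vectors except the first. The $B_j$ remain generic. The first two equations in (2) say that
$$G_j=\begin{pmatrix}\alpha_j&0\\u_j&I\end{pmatrix},\qquad K_j=\begin{pmatrix}\gamma_j&\mu_j\\0&I\end{pmatrix}.$$

A matrix with nonzero top left entry has a unique factorization
$$\begin{pmatrix}1&0\\g&I\end{pmatrix}\begin{pmatrix}\beta&0\\0&S\end{pmatrix}\begin{pmatrix}1&f\\0&I\end{pmatrix}.$$
Let $(\beta_j,g_j,f_j,S_j)$ be these data for $B_j$. The top left entries in (2) show that all $\alpha_j$, $\gamma_j$ and $\hat\beta_j$ are nonzero, so $\hat B_j$ also has such a factorization. Multiplying out, $G_k\hat B_jK_l=B_j$ is equivalent to
$$\hat\beta_j=\frac{\beta_j}{\alpha_k\gamma_l},\qquad \hat g_j=\alpha_kg_j-u_k,\qquad \hat f_j=\gamma_lf_j-\mu_l,\qquad \hat S_j=S_j.$$
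The two equations for $\hat B_j$ are therefore consistent exactly when
$$\alpha_{j-1}\gamma_j=\alpha_j\gamma_{j-1},\qquad u_j-u_{j-1}=(\alpha_j-\alpha_{j-1})g_j,\qquad \mu_j-\mu_{j-1}=(\gamma_j-\gamma_{j-1})f_j.$$

Since $\alpha_0=\gamma_0=1$, the first condition means that $\alpha_j=\gamma_j$ for all $j$. Put $\lambda_j=\alpha_j-\alpha_{j-1}$. The solutions are then given by
$$(\alpha_j-1,\ \mu_j,\ u_j^\top)=\sum_{i\le j}\lambda_i\,(1,\ f_i,\ g_i^\top), \tag{3}$$
subject to $\alpha_j\ne0$ for all $j$, $\alpha_\nu=1$ and $\mu_\nu=0$. The condition $\alpha_\nu=1$ proves (a).

The $\nu$ vectors $(1,f_i,g_i^\top)$ are generically a basis of $\mathbb R^\nu$. So for every $u_\nu$, equation (3) with $j=\nu$ has a unique solution $\lambda$, which is linear in $u_\nu$. If $u_\nu=0$, then $\lambda=0$, which proves (b). If $u_\nu$ is small, all $\alpha_j$ are nonzero, which proves (c). ∎

**Lemma 3.** Let $X$ be a left frame, with $r\ge2$. One can add a bounded number of factors and observations with the following properties.

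(a) Every solution satisfies $\det\hat X=\det X$.

(b) If $\hat X=X$, the new factors take their true values.

(c) Every $\hat X$ sufficiently close to $X$ with $\det\hat X=\det X$ extends to a solution of the new equations.

The same holds for right frames when $s\ge2$.

*Proof.* Join the fixed frame $I$ to $X$ by a chain of $r+1$ links through new frames. Number the links starting from the end at $X$. By Lemma 2(a),
$$\hat X=XT_1\cdots T_{r+1},\qquad T_k\in\mathbb T(\ell_k),$$
which proves (a). The $\ell_k$ are generic. After rescaling them and changing basis, we may assume that $\ell_k=e_k^\top$ for $k\le r$ and $\ell_{r+1}=(1,\dots,1)$.

For (b), suppose that $T_1\cdots T_r=T_{r+1}^{-1}=I-u\ell_{r+1}$. For $j\le r$, the matrix $T_j$ fixes every $e_i$ with $i\ne j$. Hence the first $k$ columns of $T_1\cdots T_r$ are those of $T_1\cdots T_k$. The latter matrix has determinant one and fixes $e_{k+1},\dots,e_r$. So every leading principal minor of $T_1\cdots T_r$ equals one.

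The $k$-th leading principal minor of $I-u\ell_{r+1}$ is $1-u_1-\dots-u_k$. Therefore $u=0$. Applying $T_1\cdots T_r=I$ to $e_1,\dots,e_r$ in turn gives $T_1=\dots=T_r=I$. Lemma 2(b) now proves (b).

For (c), the tangent space of $\mathbb T(\ell_k)$ at $I$ is $\{u\ell_k:\ell_ku=0\}$. A matrix annihilates this space under the trace pairing exactly when it has $\ell_k$ as a left eigenvector. Only scalar matrices do so for all $k$. Hence the $r+1$ tangent spaces span the traceless matrices, and the product map to $\mathrm{SL}_r$ is a submersion at the identity. Every $X^{-1}\hat X\in\mathrm{SL}_r$ near $I$ is thus a product of factors $T_k$ near $I$, and Lemma 2(c) applies.

Transposition gives the statement for right frames. ∎

We say that Lemma 3 *holds* the determinant of $X$, and we use separate new factors for each application. Suppose that a system with held determinants has only the true solution. By (a) and (b), so does the resulting local system. If instead it has a nonconstant curve of solutions through the true one, then by (c) the local system has infinitely many solutions.

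When $r\ge2$, a frame consisting of $a$ and $r-1$ unit rows lets us fix any coordinate of $a$. A frame consisting of $a$, $a'$ and $r-2$ unit rows lets us fix any minor $a_pa'_q-a_qa'_p$. The same applies to right factors when $s\ge2$.

### C. Levers

**Definition 2.** A *lever system* has *left variables*, *right variables* and *levers*. One left variable, $o$, is required to be zero. Each lever $L$ has a left variable $p_L$ as its *pivot* and a number $\kappa_L$ as its *ratio*. Every equation has the form
$$\eta=\kappa_L(\xi-p_L), \tag{4}$$
where $\xi$ is a left variable and $\eta$ is a right variable. A lever may occur in any number of equations.

**Lemma 4.** For every lever system there is a local system with held determinants whose solutions are in bijection with those of the lever system at generic ratios. The factors depend polynomially on the variables, and the zero solution corresponds to the true values.

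*Proof.* Write $\delta z=\hat z-z$. All the identities below are exact.

*Case 1: $r=s=2$.* Represent a left variable by a left factor $a=a_2(\sigma,1)$ with $a_2$ fixed. The value of the variable is $\delta\sigma$. Represent a right variable by a right factor $c=c_2(\theta,1)^\top$ with $c_2$ fixed and value $\delta\theta$. The factor of $o$ is fixed. We also include one fixed right factor $c_\dagger$, with coordinate $\theta_\dagger$.

For a lever whose pivot $p$ has factor $a'$, add a left factor $a''$. Fix $a''_2$ and hold the determinant
$$a'_1a''_2-a'_2a''_1=a'_2a''_2(\sigma'-\sigma'').$$
This forces $\delta\sigma''=\delta\sigma'=p$. If the pivot is $o$, we simply declare $a''$ fixed.

For an equation (4), let $a$ and $c$ represent $\xi$ and $\eta$. Add a middle factor $B$ and observe
$$e_1^\top Be_1,\qquad aBe_1,\qquad e_1^\top Bc,\qquad a'Be_2,\qquad a''Bc_\dagger.$$
The first three observations say that
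$$\delta B_{11}=0,\qquad \delta B_{21}=-B_{11}\xi,\qquad \delta B_{12}=-B_{11}\eta.$$
The fourth fixes $\sigma'B_{12}+B_{22}$ and so determines $\hat B_{22}$. The fifth fixes $\theta_\dagger(\sigma''B_{11}+B_{21})+\sigma''B_{12}+B_{22}$. Subtracting the fourth quantity from the fifth, the only remaining condition is
$$\theta_\dagger B_{11}(p-\xi)-(\sigma''-\sigma')B_{11}\eta=0.$$
The factor $B_{11}$ cancels, leaving (4) with $\kappa_L=\theta_\dagger/(\sigma'-\sigma'')$. This ratio does not depend on $B$, so it is the same in every equation that uses $L$.

*Case 2: $\max\{r,s\}\ge3$.* By transposition, assume $r\ge3$. A *point* is a left factor $a$ whose coordinates $3,\dots,r$ are fixed. Put $\xi(a)=\delta a_1/a_3$ and $\eta(a)=\delta a_2/a_3$. Holding the minor of two points in columns $1,3$ equates their values of $\xi$. Columns $2,3$ do the same for $\eta$.

Represent a left variable by a point with $a_2$ fixed and value $\xi(a)$. Represent a right variable by a point with $a_1$ fixed and value $\eta(a)$. The point of $o$ is fixed.

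A lever with pivot $p$ is a probe $y$ with all coordinates except $y_3$ fixed, observed against the point of $p$. This gives $\delta y_3=-y_1p$. If the pivot is $o$, we use a fixed middle factor instead.

For an equation (4), add a point $a$, impose $\xi(a)=\xi$ and $\eta(a)=\eta$, and observe $ay$. This gives $y_1\xi+y_2\eta+\delta y_3=0$, which is (4) with $\kappa_L=-y_1/y_2$.

In both cases the variables determine all the factors polynomially. Each ratio depends on a coordinate, $\sigma''$ or $y_1$, that occurs in no other ratio. Hence the ratios are jointly generic. ∎

### D. The Encoding

**Definition 3.** An *elementary system* $\mathcal E$ has parameters $\tau_1,\dots,\tau_q$, variables including $o=0$, and equations of the two types
$$w=\tau_kv,\qquad w=u-v.$$

**Theorem 1.** From an elementary system $\mathcal E$ one can construct in polynomial time a pattern $\Omega(\mathcal E)$ with the following properties.

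(a) If $\mathcal E$ has only the zero solution over $\mathbb Q(\tau_1,\dots,\tau_q)$, then $\Omega(\mathcal E)$ is uniquely completable. Otherwise it is not finitely completable.

(b) The slices and entries are partitioned among *owners*: a base, the parameters, the variables other than $o$, and the equations. Each owner contributes a copy of a bounded template that depends only on its type. A parameter owns a single slice, which is not in mode $d$.

(c) Every entry contains a slice of its owner. Its other slices belong to that owner, to the base or, if the owner is an equation, to the variables and parameter of that equation.

*Proof.* Treat the variables of $\mathcal E$ as left variables. Introduce levers $L_0,L_*,L_1,\dots,L_q$ with pivot $o$, and put $\tau_k=\kappa_k/\kappa_0$ and $\tau_*=\kappa_*/\kappa_0$. These numbers are jointly generic.

To impose $w=\tau_kv$, where $k=*$ is allowed, add a right variable $\eta$ and the equations $\eta=\kappa_kv$ and $\eta=\kappa_0w$.

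Next, given left variables $p,v,v'$, take a new lever $L$ with pivot $p$, new right variables $\eta,\eta'$ and a new left variable $z$. The equations
$$\eta=\kappa_L(v-p),\qquad \eta'=\kappa_L(v'-p),\qquad \eta=\kappa_0z,\qquad \eta'=\kappa_*z$$
determine the new variables and impose exactly $v'-p=\tau_*(v-p)$, that is,
$$(1-\tau_*)p=v'-\tau_*v. \tag{5}$$

To impose $w=u-v$, take new left variables $v_1$ and $p$, and require
$$v=\tau_*v_1,\qquad (1-\tau_*)p=u-\tau_*v_1,\qquad (1-\tau_*)p=w-\tau_*o.$$
The last two relations are instances of (5). Together they determine $v_1$ and $p$, and impose exactly $w=u-v$.

The solutions of this lever system therefore correspond linearly and bijectively to those of $\mathcal E$. Apply Lemmas 4, 3 and 1. If zero is the only solution, the completion is unique. Otherwise the small multiples of a nonzero solution give infinitely many completions. This proves (a).

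Assign the anchors, the two identity frames, $c_\dagger$, $o$, $L_0$ and $L_*$ to the base. Assign the fixed factor of $L_k$, which lies in mode $h-1$ or $h$, to $\tau_k$. Assign everything else to the variable or equation for which it was introduced. Every observation made for an owner involves a factor introduced for that owner. This gives (b) and (c). ∎

Padding is assigned to the base. Below we use that a relation $w=(\tau_k-\tau_l)v$ can be written as three elementary equations with two private variables.

## IV. Unconditional Lower Bounds for Finite Completability

### A. Counting Conditions

**Theorem 2.** For every sufficiently large $n$ there are patterns $\Omega,\Omega_0,\Omega_1,\Omega_2\subseteq[n]^d$, each with exactly $D$ entries, such that:

(i) $\Omega_0$, $\Omega_1$ and $\Omega_2$ are finitely completable, and $\Omega$ is not;

(ii) for every $S\subseteq\Omega$ there are $j$ and $S'\subseteq\Omega_j$ with $m_i(S')=m_i(S)$ for all $i$, such that $S'$ and $S$ have the same numbers of entries in the mode-$d$ slices, up to order.

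*Proof.* Let $\Delta=(\tau_1-\tau_2)(\tau_2-\tau_3)(\tau_3-\tau_1)$. Each relation $w=\pm\Delta v$ can be written as a block of elementary equations whose private variables are determined by $v$.

Take one block for $w=\Delta v$. Take three blocks for $w=-\Delta v$, obtained from one another by cyclically permuting the parameters. This system has only the zero solution. Write its padded pattern as the disjoint union $E_0\cup E_+\cup E_-$. Here $E_+$ belongs to the first block, $E_-$ belongs to the other three, and $E_0$ is the rest.

Let $\rho$ be the relabeling that cyclically permutes the three parameter slices and, correspondingly, the private slices of the three blocks. Then $\rho E_0=E_0$ and $\rho E_-=E_-$. Let $\pi$ exchange two parameter slices and fix all other slices. Then $E_0\cup E_+\cup\pi E_-$ encodes four copies of $w=\Delta v$, so it is not finitely completable.

In the matroid of Fact 2, choose a basis $F_0$ of $E_0$. Extend it by $F_-\subseteq E_-$ to a basis of $E_0\cup E_-$. Extend this by $F_+\subseteq E_+$ to a basis of the whole matroid. Put
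$$\Omega_j=F_0\cup F_+\cup\rho^jF_-,\qquad \Omega=F_0\cup F_+\cup\pi F_-.$$
All four patterns have $D$ entries. Since $F_0$ spans $E_0=\rho^jE_0$, the set $F_0\cup\rho^jF_-$ spans $\rho^j(E_0\cup E_-)=E_0\cup E_-$. Hence each $\Omega_j$ is spanning. The pattern $\Omega$ is contained in $E_0\cup E_+\cup\pi E_-$, so it is not. This proves (i).

For (ii), write $S=S_1\cup\pi S_2$ with $S_1\subseteq F_0\cup F_+$ and $S_2\subseteq F_-$. Two subsets of a three-element set that have equal size are rotations of each other. So for some $j$, the sets $\rho^jS_2$ and $\pi S_2$ meet the same parameter slices. Put $S'=S_1\cup\rho^jS_2$.

The sets $S$ and $S'$ meet the same parameter slices, none of which is in mode $d$. The private slices of the three blocks are not met by $S_1$, and their entry counts are only permuted. Every other slice has equally many entries in $S$ and $S'$. ∎

**Corollary 1.** Replace (1) by any condition on $(t,m_1(S),\dots,m_{d-1}(S))$, possibly depending on $n$ and the ranks. For every sufficiently large $n$, the resulting criterion is not both necessary and sufficient for finite completability.

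*Proof.* A finitely completable pattern has at least $r_{d-1}$ entries in every mode-$d$ slice, since otherwise some $A_d(x)$ could be varied. Taking $S=\Omega$ in Theorem 2(ii) shows that $\Omega$ also has this property. In a pattern with exactly $D$ entries, the criterion must use all the non-reference samples.

Suppose that the criterion is necessary, and let $S$ be a test set of $\Omega$. It has more than $r_{d-1}$ entries in each mode-$d$ slice it meets, and so does $S'$. Thus $S'$ is a test set of $\Omega_j$ for a suitable choice of reference entries, with the same $t$ and $m_i$. The condition holds for $S'$ and hence for $S$. So the criterion accepts $\Omega$, which is not finitely completable. ∎

### B. Counting Logic

Regard a pattern as a relational structure whose elements are the slices. It has a unary predicate for each mode and a $d$-ary relation for the samples. Let $\mathsf C^k$ be first-order logic with $k$ reusable variables and the quantifiers "there are at least $j$ elements such that". Two patterns are *$\mathsf C^k$-equivalent* if they satisfy the same sentences of $\mathsf C^k$, of any length.

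We use Hella's game [17], which is played with $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection between the two structures, and Spoiler places the pair on an element and its image. The structures are $\mathsf C^k$-equivalent if Duplicator can ensure that the pebbles always define a partial isomorphism. The strategy below follows the standard argument of [15], [18].

**Theorem 3.** There is $c>0$ such that, for every sufficiently large $n$, there are two $\mathsf C^{\lfloor cn\rfloor}$-equivalent patterns in $[n]^d$ with $O(n)$ entries, of which one is uniquely completable and the other is not finitely completable.

*Proof.* For large even $N$, almost every cubic graph on $N$ vertices is Hamiltonian [19]. In almost every such graph, at least $|W|/6$ edges leave each vertex set $W$ with $|W|\le N/2$ [20]. Fix a graph $\Gamma$ with both properties.

If every component of $\Gamma-Q$ has at most $N/2$ vertices, then $3|Q|\ge(N-|Q|)/6$. Hence, whenever $|Q|<N/19$, the graph $\Gamma-Q$ has a *large component* with more than $N/2$ vertices.

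*The patterns.* Orient a Hamiltonian cycle. The remaining edges, called chords, form a perfect matching. Give each cycle edge $e$ two variables $v_e^0,v_e^1$, and each chord $f$ two parameters $\tau_f^0,\tau_f^1$. Superscripts are taken modulo two.

At a vertex $z$, let $f$ be the chord and let $e,e'$ be the cycle edges. List $e,e'$ in the direction of the cycle at one end of each chord, and in the opposite direction at the other end. Given $b\in\mathbb F_2^{V(\Gamma)}$, impose at $z$ the four relations
$$v_{e'}^{\,i+j+b_z}=(\tau_f^{\,j}-\tau_f^{\,j+1})\,v_e^{\,i},\qquad i,j\in\mathbb F_2. \tag{6}$$
Let $\Omega(b)$ be the pattern given by Theorem 1. It has $O(N)$ slices and entries. So we may take $N=\Theta(n)$ and pad it to $[n]^d$.

The relations (6) are equivalent to
$$v_e^1=-v_e^0,\qquad v_{e'}^1=-v_{e'}^0,\qquad v_{e'}^0=(-1)^{b_z}(\tau_f^0-\tau_f^1)v_e^0.$$
Going around the cycle, each factor $\tau_f^0-\tau_f^1$ occurs once as a multiplier and once as a divisor. A nonzero solution therefore exists exactly when $\sum_zb_z=0$. Fix a vertex $z_0$ with indicator vector $1_{z_0}$. Then $\Omega(0)$ is not finitely completable, while $\Omega(1_{z_0})$ is uniquely completable.

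*Isomorphisms.* Divide the slices into *classes*. The base is one class. Each edge has a class, owned by its two variables or parameters. Each vertex has a class, owned by its equations and their private variables.

Exchanging the superscripts of one edge turns (6) into the same system with $b$ changed at both ends of that edge. Doing this along a path from $z'$ to $z$ gives an isomorphism $\Omega(1_{z'})\to\Omega(1_z)$. It preserves every class and moves only slices in the classes of the path's vertices and edges. By Theorem 1(c), the patterns $\Omega(0)$ and $\Omega(1_z)$ differ only in entries that contain a slice in the class of $z$.

*The strategy.* Let $k<N/38$, and play on $\Omega(0)$ and $\Omega(1_{z_0})$. Let $Q$ consist of the vertices whose classes are pebbled and the ends of the edges whose classes are pebbled. Then $|Q|\le2k<N/19$.

Duplicator maintains a vertex $z$ in the large component of $\Gamma-Q$ and a class-preserving isomorphism $\phi:\Omega(1_z)\to\Omega(1_{z_0})$ that matches the pebbles. Since the class of $z$ is unpebbled, the pebbles then define a partial isomorphism from $\Omega(0)$. Initially $z=z_0$ and $\phi$ is the identity.

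Suppose that Spoiler lifts a pair, and update $Q$. For each class $C$, let $Q_C$ be the set that would result from pebbling $C$. Choose $z_C$ in the large component of $\Gamma-Q_C$. It is joined to $z$ by a path in $\Gamma-Q$. Composing the isomorphism of this path with $\phi$ gives
$$\phi_C:\Omega(1_{z_C})\to\Omega(1_{z_0}),$$
which still matches the remaining pebbles.

Duplicator plays the map that agrees with $\phi_C$ on each class $C$. It is a bijection because each $\phi_C$ preserves $C$. If Spoiler plays in $C$, the invariant holds with $z_C$ and $\phi_C$. ∎

**Remark 1.** The bound is optimal up to a constant factor, since $dn+1$ variables describe any pattern up to isomorphism. In rank one, $d$ variables suffice for $d\ge3$. Indeed, the rank of the incidence matrix is determined by the traces of the powers of its Gram matrix on the slices. An entry of that Gram matrix can be counted with $d$ variables, and matrix multiplication needs three.

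**Remark 2.** Every property definable in fixed-point logic with counting is invariant under $\mathsf C^k$-equivalence for some fixed $k$. That logic expresses linear programming, maximum flow and maximum matching [21]. By Theorem 3, no condition definable in it is both necessary for unique completability and sufficient for finite completability.

## V. Complexity of Finite and Unique Completability

*Edmonds' problem* [22] asks whether $\det M(\tau)$ is a nonzero polynomial, where $M(\tau)=M_0+\sum_k\tau_kM_k$ and the $M_k$ are square integer matrices. Below, a pattern is given by its list of positions, with the mode sizes in unary.

**Theorem 4.** Deciding finite completability is equivalent to Edmonds' problem under polynomial-time many-one reductions in each of the following settings:

(i) the order and the ranks are fixed and satisfy Assumption A;

(ii) all mode sizes and all ranks equal two, and the order is part of the input.

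In both settings, the reduction sends nonsingular symbolic matrices to uniquely completable patterns.

*Proof.* Let $J$ be the Jacobian of the sampled entries with respect to the cores. By Fact 2, the pattern is finitely completable exactly when $\det(PJQ)\not\equiv0$, where $P$ and $Q$ are matrices of new indeterminates and $PJQ$ is $D\times D$.

Every nonzero entry of $J$ is a coordinate of a prefix product times a coordinate of a suffix product. So the entries of $PJQ$ have algebraic branching programs of polynomial size. Substitute these into the branching program for the determinant [23], and convert the result into a symbolic determinant [24]. This takes polynomial time in both settings.

Conversely, given $M(\tau)$, compute the coordinates of $M(\tau)v$ from the coordinates of $v$ by elementary equations. Addition is expressed by $u+u'=u-(o-u')$, and integer multiples are obtained by repeated doubling. For each output $w$, impose $o=w-o$. The resulting system has polynomial size, and its solutions correspond to $\ker M(\tau)$. Theorem 1 proves (i).

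For (ii), it suffices to replace Lemma 1 for local systems with $r=s=2$. Use a first mode, a last mode, and one interior mode with indices $\{0,1\}$ for each factor. Order the interior modes so that the left factors come first and the right factors last.

Sample the $2\times2$ matrix $C$ of entries whose interior indices are all zero. It is generically invertible. Hence every completion can be normalized so that its first core and all interior $A_i(0)$ are identity matrices, and its last core is $C$. Put $W_i=A_i(1)$. The four entries whose only nonzero interior index is in mode $i$ form the matrix $W_iC$. Every choice of the $W_i$ gives ranks exactly two, since $C$ is a submatrix of every unfolding.

Represent a left factor by $e_1^\top W_i$, and sample the second row of $W_iC$. Represent a middle factor by $W_j$. Represent a right factor by $W_kCe_1$, and sample the second column of $W_kC$. To fix a factor, sample all four of its entries. The product of three factors is
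$$e_1^\top W_iW_jW_kCe_1,$$
which is an entry of the tensor. So completions again correspond bijectively to solutions of the local system. ∎

Kabanets and Impagliazzo [25] proved the following. If identically vanishing symbolic determinants can be recognized in nondeterministic subexponential time, then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no arithmetic formulas of polynomial size over $\mathbb Z$. Combining this with Theorem 4 gives:

**Corollary 2.** Suppose that failure of finite completability for three-way tensors of TT rank $(2,2)$ has certificates of polynomial size that can be checked in deterministic polynomial time. Then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no arithmetic formulas of polynomial size over $\mathbb Z$. The same conclusion follows from any deterministic polynomial-time test that accepts every uniquely completable pattern and rejects every pattern that is not finitely completable.

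## VI. Conclusions

Sampling patterns for generic tensors of TT rank $(2,2)$ can encode arbitrary homogeneous linear systems with repeated symbolic coefficients. As a result, the counting criterion of [1] cannot be repaired by changing its inequality, counting logic needs $\Theta(n)$ variables, and the decision problem is equivalent to Edmonds' problem. For trains of fixed order $d\ge3$ with a common rank, the boundary is exact. Rank one is decided by an incidence matrix, and all three results hold in every larger rank.

The first two results are unconditional. The third does not rule out an efficient characterization, but shows that finding one would prove circuit lower bounds. All three concern worst-case patterns and make no claim about random sampling. Our construction does not cover matrices, or the rank vectors with entries in $\{1,2\}$ that contain a two but no two consecutive twos. The latter describe outer products of vectors and rank-two matrices, and we leave their complexity open.

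## References

[1] M. Ashraphijuo and X. Wang, "Characterization of deterministic and probabilistic sampling patterns for finite completability of low tensor-train rank tensor," arXiv:1703.07698, 2017.

[2] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[3] F. J. Király, L. Theran, and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[4] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa, "Identifiability of points and rigidity of hypergraphs under algebraic constraints," arXiv:2305.18990, 2023.

[5] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[6] D. I. Bernstein, "Completion of tree metrics and rank 2 matrices," *Linear Algebra Appl.*, vol. 533, 2017.

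[7] G. Kalai, E. Nevo, and I. Novik, "Bipartite rigidity," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[8] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778, 2024.

[9] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504, 2024.

[10] S. S. Sofi and L. De Lathauwer, "Tensor train completion from fiberwise observations along a single mode," arXiv:2509.18149, 2025.

[11] O. E. Raz and A. Wigderson, "Subspace arrangements, graph rigidity and derandomization through submodular optimization," arXiv:1901.09423, 2019.

[12] "A deterministic polynomial time algorithm for generic rigidity in 3 dimensions," arXiv:2612.38174, 2026.

[13] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, 2002.

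[14] W. T. Tutte, "Codichromatic graphs," *J. Combin. Theory Ser. B*, vol. 16, 1974.

[15] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[16] S. Holtz, T. Rohwedder, and R. Schneider, "On manifolds of tensors of fixed TT-rank," *Numer. Math.*, vol. 120, 2012.

[17] L. Hella, "Logical hierarchies in PTIME," *Inform. and Comput.*, vol. 129, 1996.

[18] A. Dawar and D. Richerby, "The power of counting logics on restricted classes of finite structures," in *Computer Science Logic*, 2007.

[19] R. W. Robinson and N. C. Wormald, "Almost all cubic graphs are Hamiltonian," *Random Structures Algorithms*, vol. 3, 1992.

[20] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

[21] M. Anderson, A. Dawar, and B. Holm, "Solving linear programs without breaking abstractions," *J. ACM*, vol. 62, 2015.

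[22] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[23] M. Mahajan and V. Vinay, "Determinant: Combinatorics, algorithms, and complexity," *Chicago J. Theoret. Comput. Sci.*, 1997.

[24] L. G. Valiant, "Completeness classes in algebra," in *Proc. ACM Symposium on Theory of Computing*, 1979.

[25] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.
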